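# Optimal Rates for Monotone Stochastic Nash Games with Many Uniformly Sampled Noisy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh, Jalilzadeh and Yousefian solve monotone stochastic variational inequalities with $J$ convex constraints by evaluating one uniformly drawn constraint per iteration. We determine how far this sampling scheme can go when the constraint values are also noisy. The error is the larger of the mean dual gap and the mean average violation. For bounded problems of unrestricted dimension, with $J\ge200$ and a fixed Slater margin of at most $1/4$, we find the minimax error after $K$ samples up to constant factors, for every $K$. It has order $(\log\log J/\log J)^2$ at $K=J$, and order $\sqrt{J/K}\,\log^{-3/2}(e+J^2/K)$ for $K\ge J\log J$. Thus the usual primal-dual rate $\sqrt{J/K}$ is optimal once $K$ has order $J^2$, but not before. The upper bound is attained by a single-loop Lagrangian method whose multipliers are nonnegative only in expectation. The lower bound holds for all methods with this oracle. For $J^{1-1/m}\ll K\ll J^{1-1/(m+1)}$, we also find the exact limiting violation compatible with a vanishing gap. It equals $1/2,\ 1/8,\ (2\sqrt3-3)/9,\dots$ for $m=1,2,3,\dots$.

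## 1 Introduction

Consider a monotone Nash game whose players minimize convex expected costs under many shared constraints. In models with random demands or service requirements, the constraints are expectations too. The variational equilibria of such a game solve the following stochastic variational inequality (VI), in which $F$ collects the players' partial gradients:

$$
\boxed{\begin{aligned}&\text{Find }x\in\mathcal X\text{ such that }\langle F(x),y-x\rangle\ge0\ \text{ for all }y\in\mathcal X,\\
&\text{where }\mathcal X\triangleq\{x\in X\mid f_j(x)\triangleq\mathbb E[f_j(x,\zeta)]\le0,\ j=1,\dots,J\}.\end{aligned}}\tag{cSVI}
$$

Alizadeh, Jalilzadeh and Yousefian [1] introduced the randomized Lagrangian stochastic approximation method (RLSA) for large $J$. Each iteration uses one sample of $F$ and one uniformly drawn constraint, evaluated exactly. Their guarantee is $\mathcal O(\log K/\sqrt K)$ for the means of

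$$
\operatorname{Gap}(x)\triangleq\sup_{y\in\mathcal X}\langle F(y),x-y\rangle,\qquad
\operatorname{Inf}(x)\triangleq\frac1J\sum_{j=1}^J[f_j(x)]_+ .
$$

The constant can depend on $J$ through the norm of a multiplier. We keep this sampling rule and these two metrics, allow noise in the constraint values, and ask for the best possible dependence on both $K$ and $J$.

**Existing methods and research gap.** Sampling of exactly evaluated constraints is studied in [16] for optimization and in [1, 5, 6] for VIs. Boob, Deng and Khalafi [3] allow noisy constraints in VIs. They process all constraints in each of $\mathcal O(\epsilon^{-2})$ iterations, which costs order $J/\epsilon^2$ evaluations. Wang and Yang [14] minimize convex compositional objectives, such as $\operatorname{Inf}$, with $\mathcal O(J/\epsilon^2)$ samples. They also prove a matching lower bound for a specified class of first-order schemes. These results suggest that $\sqrt{J/K}$ is the best rate for (cSVI). We are not aware of a sharp bound over all methods.

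Our tools come from statistics. Juditsky and Nemirovski [7] used moment-matching priors for testing positivity. With these priors, Blanchard, Carpentier and Gutzeit [2, Theorem 3.6] proved a lower bound with a factor $\log^{-3/2}$ for testing whether a Gaussian mean lies in an orthant. Their upper bound has no such factor. Unbiased estimation of polynomial approximations is used in [4, 9], and Chebyshev polynomials govern related problems with few observations per parameter [13, 15]. These works concern fixed parameters. In (cSVI), the values $f_j(x_k)$ move with the iterates, and the iterates depend on the earlier noise.

**Main contributions.** Define

$$
L\triangleq\frac KJ,\qquad \Lambda\triangleq\log\Big(e+\frac J{1+L}\Big),\qquad
R(K,J)\triangleq\begin{cases}\big(\log(e\Lambda/L)/\Lambda\big)^2,&L\le\Lambda,\\[2pt] (L\Lambda^3)^{-1/2},&L>\Lambda.\end{cases}\tag{1}
$$

The following results hold under the boundedness, Slater and sampling assumptions of Section 2.

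(i) *A method that improves on $\sqrt{J/K}$.* A single-loop Lagrangian method attains $\mathcal O(R(K,J))$ in both metrics, in every dimension (Theorem 1).

(ii) *A matching lower bound.* For $J\ge200$ and Slater margin at most $1/4$, every method has worst-case error $\Omega(R(K,J))$, even for constant $F$ and affine constraints (Theorem 2). Table 1 displays the resulting rates.

(iii) *Exact constants below one pass.* Fix $m$ and let $J^{1-1/m}\ll K\ll J^{1-1/(m+1)}$. The best limiting infeasibility among methods with a vanishing bound on the gap is an explicit constant $\delta_m$ (Theorem 3).

**Table 1.** Minimax error as $J\to\infty$, with $\alpha\in(0,1)$ fixed.

| Number of samples | Order of the minimax error |
|---|---|
| $K=J^{1-\alpha}$ | $\alpha^2$ |
| $K=J$ | $(\log\log J/\log J)^2$ |
| $J\log J\le K\le J^{2-\alpha}$ | $\sqrt{J/K}\,\log^{-3/2}J$ |
| $K\ge J^2$ | $\sqrt{J/K}$ |

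The upper bounds also cover exact constraint values. The lower bounds use the noise in these values, and they concern uniformly drawn indices. They do not apply to methods that choose which constraint to sample.

**Outline of the paper.** Section 2 states the assumptions, and Section 3 presents the method. Section 4 proves its rate. Section 5 proves the lower bound and the exact constants. Section 6 concludes, and Section 7 contains the proofs of the lemmas.

## 2 Preliminaries

We normalize the bounds on the problem data as follows.

**Assumption 1 (Problem properties).**

(i) The set $X$ is a closed convex subset of the Euclidean unit ball of $\mathbb R^n$.

(ii) The mapping $F$ is continuous and monotone on $X$, with $\|F\|\le1$.

(iii) Each $f_j$ is convex on a neighborhood of $X$.

(iv) For a margin $s\in(0,1]$, some $\hat x\in X$ satisfies $f_j(\hat x)\le-s$ for all $j$.

**Assumption 2 (Random samples).** An oracle call at $x\in X$ draws fresh independent variables $\xi,\zeta,j$, where $j$ is uniform on $\{1,\dots,J\}$. It returns $j$, $F(x,\xi)$, $f_j(x,\zeta)$ and $G_j(x,\zeta)$, where

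$$
\mathbb E F(x,\xi)=F(x),\qquad \mathbb E\|F(x,\xi)\|^2\le2,
$$
$$
|f_j(x,\zeta)|\le1,\qquad\|G_j(x,\zeta)\|\le1,\qquad\tilde\nabla f_j(x)\triangleq\mathbb E_\zeta G_j(x,\zeta)\in\partial f_j(x).
$$

In particular, $|\operatorname{Gap}|\le2$ and $0\le\operatorname{Inf}\le1$ on $X$.

**Definition 1 (Minimax error).** A *method* is a randomized procedure that knows $X,J,K$, makes at most $K$ calls at adaptively chosen points, and returns $\bar x\in X$. We set

$$
\mathcal E_s(K,J)\triangleq\inf_{\text{methods}}\ \sup_{\text{instances}}\ \max\{\mathbb E\operatorname{Gap}(\bar x),\ \mathbb E\operatorname{Inf}(\bar x)\}.
$$

The supremum is over instances of all dimensions that satisfy Assumptions 1 and 2.

**Remark 1.** To treat both cases of (1) together, let

$$
a\triangleq\min\{L,\Lambda\},\qquad\beta\triangleq\log(e\Lambda/a)\ge1,\qquad\mu\triangleq\Lambda/\beta .
$$

Then $R(K,J)=\mu^{-2}\sqrt{a/L}$. Moreover, $\mu\ge1/3$ for $K\ge1$. Indeed, if $L\ge1$, then $\beta\le1+\log\Lambda\le\Lambda$. If $L<1$, then $a\ge1/J$ and $e^\Lambda\ge J/2$, so $\beta\le3\Lambda$.

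**Definition 2 (Fejér polynomial).** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d\ge1$, and set

$$
W_d(t)\triangleq\frac{\mathsf T_d(1+2t)-1}{2d^2t}=1+\frac{d^2-1}{3}\,t+\cdots .
$$

This polynomial has degree $d-1$. Its coefficients are nonnegative, since all roots of $\mathsf T_d(1+2t)$ are negative. At $t=-\sin^2\alpha$ it equals $(\sin d\alpha/(d\sin\alpha))^2$, and at $t=\sinh^2\alpha$ it equals $(\sinh d\alpha/(d\sinh\alpha))^2$. Hence

$$
\begin{aligned}
0&\le W_d(t)\le\min\{1,\ 1/(d^2|t|)\}&&\text{for }-1\le t\le0,\\
1+\tfrac{d^2-1}3t&\le W_d(t)\le e^{2d\sqrt t}&&\text{for }t\ge0.
\end{aligned}\tag{2}
$$

We also use a standard estimate for projected stochastic steps (compare [10]).

**Lemma 1.** Let $Z$ be a closed convex subset of the unit ball, and let $z_{i+1}=\Pi_Z[z_i-\gamma g_i]$ with $z_1\in Z$ fixed and $\gamma>0$. Suppose that $g_i$ is square integrable and $\mathcal F_{i+1}$-measurable for a filtration $(\mathcal F_i)$. With $\bar g_i\triangleq\mathbb E[g_i\mid\mathcal F_i]$,

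$$
\mathbb E\sup_{z\in Z}\sum_{i<k}\langle\bar g_i,z_i-z\rangle\le\frac3\gamma+\gamma\sum_{i<k}\mathbb E\|g_i\|^2 .
$$

## 3 Algorithm outline

The method runs for $T\ge2$ iterations with a target accuracy $\epsilon\in(0,1]$. Set

$$
\ell\triangleq T/J,\qquad\tau\triangleq\min\{1,\ 4/(\ell\epsilon)\},\qquad\gamma\triangleq1/(12T\epsilon).
$$

As in potential methods for feasibility problems [11], the multipliers are derivatives of potentials of the cumulative constraint values

$$
u_{j,k}\triangleq\frac1T\sum_{i<k}f_j(x_i)\in[-1,1].
$$

The direct estimate of $u_{j,k}$ has error of order $\ell^{-1/2}$. To go below this level, we split each multiplier into two parts.

The first part controls large violations. It is a variant of the exponential multiplier rule [12]. If $\ell\epsilon<4$, set $\varphi\equiv0$. Otherwise, set

$$
\varphi(v)\triangleq\begin{cases}\epsilon e^{v/\epsilon},&v\le0,\\ \epsilon+v+v^2/(2\epsilon),&v>0.\end{cases}
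$$

The second part controls small violations. It uses a polynomial potential $\Phi$, chosen in Section 4, with derivative $\psi\triangleq\Phi'$. For a finite list $\mathcal Y$ of numbers, let $e_r(\mathcal Y)$ be its $r$th elementary symmetric polynomial, with $e_0=1$. Define

$$
\hat\psi(\mathcal Y)\triangleq\sum_{r\ge0}\psi^{(r)}(0)\,\ell^{-r}e_r(\mathcal Y).
$$

**Algorithm 1 (Lagrangian stochastic approximation with polynomial multipliers).**

Choose $x_1\in X$. Set $U=\emptyset$. For every $j$, set $v_j=0$ and let $\mathcal Y_j$ be an empty list. For $k=1,\dots,T$:

1. Call the oracle at $x_k$ to obtain $j_k$, an operator sample $F_k$, a value $Y_k$ and a subgradient sample $G_k$. Draw an independent $\chi_k\sim\operatorname{Bernoulli}(\epsilon^2)$.
2. Set $\hat\lambda_k=\varphi'(v_{j_k})$. If $\chi_k=1$ and $j_k\notin U$, add $\epsilon^{-2}\hat\psi(\mathcal Y_{j_k})$ to $\hat\lambda_k$ and insert $j_k$ into $U$.
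3. Increase $v_{j_k}$ by $(Y_k-\tau)/\ell$.
4. Set $x_{k+1}=\Pi_X[x_k-\gamma(F_k+\hat\lambda_kG_k)]$.
5. Make an independent $\operatorname{Poisson}(1)$ number of further calls at $x_k$. Append each returned value to the list of the returned index.

Return $\bar x=\frac2{T(T-1)}\sum_{k=1}^T(T-k)x_k$.

**Remark 2.** Unlike the multipliers of RLSA, $\hat\lambda_k$ may be negative. Only its conditional mean has to be nonnegative. Each list is read at most once, so its noise has not influenced the iterates when it is read. The set $U$ records the lists already read.

## 4 Convergence and rate analysis

We use two technical lemmas. The first shows that $\hat\psi$ is unbiased even when the samples come from different points.

**Lemma 2.** Let $k\le T$. For each $i<k$, independently draw a $\operatorname{Poisson}(1/J)$ number of independent samples from a law on $[-1,1]$ with mean $m_i$. Let $\mathcal Y$ be the pooled list, and let $u=T^{-1}\sum_{i<k}m_i$. Then

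$$
\mathbb E\hat\psi(\mathcal Y)=\psi(u),\qquad\mathbb E\hat\psi(\mathcal Y)^2\le V(u)\triangleq\sum_{r\ge0}\frac{\psi^{(r)}(u)^2}{r!\,\ell^r}.
$$

The second constructs the polynomial potential.

**Lemma 3.** Let $d\ge1$ be an integer and $w\in(0,1]$, with $h\triangleq dw\ge1$. Set $\epsilon=w/h^2$ and

$$
\psi(u)=\frac1\epsilon\int_{-1}^uW_d\Big(\frac{y(w-y)}6\Big)^3dy,\qquad\Phi(u)=\int_{-1}^u\psi(y)\,dy .
$$

Then $\deg\psi\le6d$ and $\Phi(0)\le54\epsilon$. For all $u\in[-1,1]$:

(i) $\Phi(u)\ge0$, $\psi(u)\ge0$ and $\Phi''(u)\le e^{2h}/\epsilon$;

(ii) $\min\{[u]_+,2h^2w\}\le216\,\epsilon\,\psi(u)$;

(iii) $|\psi^{(r)}(u)|\le e^{5h}(6ed)^r$ for all $r\ge0$.

The next result gives conditions on $\Phi$ under which the method reaches its target accuracy.

**Proposition 1.** Let Assumptions 1 and 2 hold. Suppose that $T\epsilon^2\ge1$, that $\Phi(0)\le54\epsilon$, and that on $[-1,1]$

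$$
\Phi\ge0,\quad\psi\ge0,\quad\Phi''\le2T\epsilon,\quad V\le T\epsilon^4,\quad\min\{[u]_+,2\tau\}\le216\,\epsilon\,(1+\psi(u)).\tag{3}
$$

Then Algorithm 1 satisfies

$$
\mathbb E\operatorname{Gap}(\bar x)\le372\,\epsilon,\qquad\mathbb E\operatorname{Inf}(\bar x)\le900\,(1+190/s)\,\epsilon .
$$

*Proof.* Let $v_{j,k}$ and $U_k$ be the values of $v_j$ and $U$ at the start of iteration $k$. Define

$$
\lambda_{j,k}\triangleq\varphi'(v_{j,k})+\mathbf 1\{j\notin U_k\}\psi(u_{j,k})\ge0,\qquad
A_k\triangleq\frac1J\sum_j\varphi(v_{j,k}),\qquad B_k\triangleq\frac1J\sum_{j\notin U_k}\Phi(u_{j,k}).
$$

*Step 1: The primal direction.* Let $S_j$ consist of the numbers of calls in line 5 that return index $j$, one number per iteration, together with the variables $\zeta$ of these calls. By Poisson splitting, $S_1,\dots,S_J$ are independent. They are also independent of all draws in line 1.

Let $\mathcal F_k$ be generated by the draws in line 1 before iteration $k$ and by the $S_j$ with $j\in U_k$. By induction, $x_1,\dots,x_k$ are $\mathcal F_k$-measurable. The set $U_k$ depends only on $(j_i,\chi_i)_{i<k}$. Hence, given $\mathcal F_k$, each $S_j$ with $j\notin U_k$ has its original law, and Lemma 2 applies to its list with $u=u_{j,k}$.

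Let $g_k\triangleq F_k+\hat\lambda_kG_k$. Using $(\varphi')^2\le2\varphi/\epsilon$ and $V\le T\epsilon^4$, we obtain

$$
\mathbb E[g_k\mid\mathcal F_k]=F(x_k)+\frac1J\sum_j\lambda_{j,k}\tilde\nabla f_j(x_k),\tag{4}
$$
$$
\mathbb E[\|g_k\|^2\mid\mathcal F_k]\le3\big(2+2A_k/\epsilon+T\epsilon^2\big)\le9T\epsilon^2+6A_k/\epsilon .\tag{5}
$$

*Step 2: The potentials.* Suppose that $\ell\epsilon\ge4$, and let $\Delta=(Y_k-\tau)/\ell$. Then $|\Delta|\le2/\ell\le\epsilon/2$ and $\Delta^2/\epsilon\le\tau/\ell$. Also, $\varphi''(v')\le2\varphi'(v)/\epsilon$ whenever $|v'-v|\le\epsilon/2$. Taylor's formula gives

$$
\varphi(v+\Delta)\le\varphi(v)+\varphi'(v)(\Delta+\Delta^2/\epsilon)\le\varphi(v)+\varphi'(v)Y_k/\ell .
$$

Thus $A_{k+1}\le A_k+\varphi'(v_{j_k,k})Y_k/T$. This also holds when $\varphi\equiv0$. Since $U_k\subseteq U_{k+1}$, $\Phi\ge0$ and $\Phi''\le2T\epsilon$,

$$
B_{k+1}\le B_k+\frac1{TJ}\sum_{j\notin U_k}\psi(u_{j,k})f_j(x_k)+\frac\epsilon T .
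$$

We sum both inequalities and use $A_1+B_1\le55\epsilon$ and $B_k\ge0$. For $k\le T+1$, this gives

$$
\mathbb EA_k\le56\epsilon+\mathbb E\,\frac1{TJ}\sum_{i<k}\sum_j\lambda_{j,i}f_j(x_i).\tag{6}
$$

*Step 3: The gap.* Define

$$
Z_k\triangleq\sup_{y\in X}\frac1T\sum_{i<k}\Big(\langle F(y),x_i-y\rangle-\frac1J\sum_j\lambda_{j,i}f_j(y)\Big),\qquad\bar A\triangleq\frac1T\sum_{k=1}^T\mathbb EA_k .
$$

The number $\bar A$ is finite because the $v_{j,k}$ are bounded. By (4), monotonicity and convexity,

$$
\big\langle\mathbb E[g_i\mid\mathcal F_i],x_i-y\big\rangle\ge\langle F(y),x_i-y\rangle+\frac1J\sum_j\lambda_{j,i}\big(f_j(x_i)-f_j(y)\big).
$$

Lemma 1, (5) and (6) now yield, for $k\le T+1$,

$$
\mathbb EZ_k+\mathbb EA_k\le56\epsilon+\frac3{\gamma T}+\gamma\Big(9T\epsilon^2+\frac{6\bar A}\epsilon\Big)\le93\epsilon+\frac{\bar A}2.\tag{7}
$$

Averaging over $k\le T$ gives

$$
\frac1T\sum_{k=1}^T\mathbb EZ_k+\frac{\bar A}2\le93\epsilon .\tag{8}
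$$

For $y\in\mathcal X$ we have $f_j(y)\le0$. Therefore $\operatorname{Gap}(\bar x)\le\frac2{T-1}\sum_{k\le T}Z_k$, and (8) proves the first claim.

*Step 4: The multipliers.* Taking $y=\hat x$ gives $Z_k\ge-2+\frac s{TJ}\sum_{i<k}\sum_j\lambda_{j,i}$. In particular, $Z_k\ge-2$. Then (8) gives $\bar A/2\le95$, and (7) gives $\mathbb EZ_{T+1}\le188$. Consequently,

$$
\frac1{TJ}\sum_{k=1}^T\sum_j\mathbb E\lambda_{j,k}\le190/s.\tag{9}
$$

*Step 5: Infeasibility.* Write $[u_{j,k}]_+=[u_{j,k}-2\tau]_++\min\{[u_{j,k}]_+,2\tau\}$. If $\ell\epsilon<4$, then $\tau=1$ and the first term vanishes. Otherwise,

$$
v_{j,k}=u_{j,k}-\tau(k-1)/T+M_{j,k},
$$

where $M_{j,k}$ is a martingale with $\mathbb EM_{j,k}^2\le4T/(J\ell^2)=4/\ell$. We use $[v]_+\le\epsilon\varphi'(v)$ and $[|M|-\tau]_+\le M^2/(4\tau)$ to get

$$
\mathbb E[u_{j,k}-2\tau]_+\le\epsilon\,\mathbb E\varphi'(v_{j,k})+\epsilon/4 .
$$

For $j\notin U_k$, the second term is bounded by (3). The event $j\in U_k$ has probability at most $\ell\epsilon^2$, so it contributes at most $2\tau\ell\epsilon^2\le8\epsilon$. Altogether,

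$$
\mathbb E[u_{j,k}]_+\le225\,\epsilon\,(1+\mathbb E\lambda_{j,k}).
$$

By convexity, $[f_j(\bar x)]_+\le\frac4T\sum_{k\le T}[u_{j,k}]_+$. The second claim follows from (9). ∎

We can now choose the parameters.

**Theorem 1 (Convergence rate).** Let Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for all $K,J\ge1$, some method with at most $K$ calls satisfies

$$
\mathbb E\operatorname{Gap}(\bar x)\le C\,R(K,J),\qquad\mathbb E\operatorname{Inf}(\bar x)\le C\,R(K,J)/s .
$$

The method needs neither $s$ nor $\hat x$.

*Proof.* Except in one trivial case below, we run Algorithm 1 with $T=\lfloor K/4\rfloor$. Whenever we do so, $K\ge8$, and hence $\ell\ge L/8$. If the algorithm requests more than $K$ calls, we stop it and return $x_1$. It requests $T+\operatorname{Poisson}(T)$ calls, so by Chebyshev's inequality this happens with probability at most $1/(4T)$. Stopping therefore changes each mean by at most $1/T\le\epsilon$. It remains to satisfy the conditions of Proposition 1 with $\epsilon=\mathcal O(R)$. Let $c_0=1/5000$.

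*Case 1: $c_0\mu<2$.* By Remark 1, $R\ge\frac14c_0^2\min\{1,L^{-1/2}\}$. If $L<32$, any output has error $\mathcal O(R)$. Otherwise $\ell\ge4$, and we take $\Phi\equiv0$ and $\epsilon=2/\sqrt\ell=\mathcal O(R)$. Then $\tau=\epsilon$ and $T\epsilon^2=4J$, so the conditions hold.

*Case 2: $c_0\mu\ge2$.* Use Lemma 3 with

$$
w=\sqrt{a/L},\qquad d=\lfloor c_0\mu/w\rfloor .
$$

Then $1\le c_0\mu/2\le h\le c_0\mu$. Hence $\epsilon=w/h^2\le\min\{1,4R/c_0^2\}$ and $h\le h\beta\le c_0\Lambda$.

We first bound $T\epsilon^4$ from below. If $L\le\Lambda$, then $Kw^4=Ja\ge Je^{1-\beta}$. If $L>\Lambda$, then $\beta=1$ and $Kw^4=J\Lambda^2/L$. In both cases, since $\Lambda\ge\mu\ge10^4$,

$$
Kw^4\ge e^{1-\beta}\frac J{1+L}=e^{1-\beta}(e^\Lambda-e)\ge e^{\Lambda-\beta}\ge e^{\Lambda/2}.
$$

In particular $K\ge8$, and

$$
T\epsilon^4\ge\frac{e^{\Lambda/2}}{8h^8}\ge e^{\Lambda/2-11h}\ge e^{0.49\Lambda}.\tag{10}
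$$

This gives $T\epsilon^2\ge e^{2h}\ge1$, and then $\Phi''\le2T\epsilon$ by Lemma 3(i).

Next, $(6ed)^2/\ell\le288e^2h^2/a\le2200\,he^{\beta-1}$. Either $\beta=1$, or $w=1$ and $d=h$. Thus $d(\beta-1)\le h\beta$. By Lemma 3(iii) and (10),

$$
V\le e^{10h}\sum_{r\le6d}\frac{(2200\,he^{\beta-1})^r}{r!}\le e^{10h+6h\beta+2200h}\le e^{2216c_0\Lambda}\le T\epsilon^4 .
$$

Finally, $\tau\le h^2w$. This is clear if $w=1$. If $w<1$, then $Lw^2=\Lambda$, so $\tau\le32h^2/(Lw)=32h^2w/\Lambda\le h^2w$. Lemma 3(ii) gives the last condition in (3). ∎

## 5 Lower bounds and exact constants

Part (i) of the next lemma is the moment-matching construction of [7] (see also [2, Section 6.2.3]), with the exact mass of the positive atom.

**Lemma 4.** Let $m\ge1$ be an integer and $0<t\le w\le1$.

(i) There are finitely supported laws $P$ on $[-w,0]$ and $Q$ on $[-w,0]\cup\{t\}$ whose moments agree up to order $m$, with

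$$
q\triangleq Q\{t\}=\frac2{1+\mathsf T_m(1+2t/w)}.
$$

(ii) Draw $\theta$ and then $N$ independent signs with mean $\theta$. Let $D_N$ be the total variation distance between the laws of these signs under $\theta\sim P$ and under $\theta\sim Q$. For $N\sim\operatorname{Bin}(K,1/J)$,

$$
\mathbb ED_N\le\min\Big\{\frac{L^{m+1}}{(m+1)!},\ \Big(\sum_{r>m}\frac{(Lw^2)^r}{r!}\Big)^{1/2}\Big\}.
$$

A single test between $P$ and $Q$ would produce $\log J$ in place of $\Lambda$. To obtain the sharp rate, we place many independent tests in one problem, as in Assouad's method.

**Theorem 2 (Minimax rate).** There are absolute constants $c,C>0$ such that, for all $J\ge200$, $K\ge1$ and $0<s\le1/4$,

$$
c\,R(K,J)\le\mathcal E_s(K,J)\le C\,R(K,J)/s .
$$

The lower bound holds with a constant noiseless $F$, affine constraints, and dimension at most $\lceil K/J\rceil+1$.

*Proof.* The upper bound is Theorem 1.

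*Step 1: The priors.* Apply Lemma 4 with

$$
w=\sqrt{a/L},\qquad m=\lceil40\mu\rceil,\qquad t=w/m^2 .
$$

By Remark 1, $14\le m\le43\mu$, so $t\ge R/43^2$. Since $\mathsf T_m(1+2/m^2)\le\cosh2$, we have $q\ge2/5$. Moreover, $m/(ea)\ge40e^{\beta-2}/\beta\ge e^{\beta/2}$. Therefore

$$
(\mathbb ED_N)^2\le\sum_{r>m}\frac{a^r}{r!}\le\Big(\frac{ea}m\Big)^m\le e^{-\beta m/2}\le e^{-20\Lambda}.\tag{11}
$$

*Step 2: The instances.* Set $p=\min\{\lceil L\rceil,\lfloor J/200\rfloor\}$ and $b=\lfloor J/(2p)\rfloor$. Then

$$
b\ge100,\qquad pb\ge J/4,\qquad2b\le\max\{2J/(1+L),400\}\le400e^\Lambda .
$$

Let $X=[0,3/4]\times[-t/2,t/2]^p$, with coordinates $x^{(0)},\dots,x^{(p)}$. This set lies in the unit ball, because $pt^2\le(1+a)/m^4\le1$. Let $F\equiv(1,0,\dots,0)$.

Choose disjoint index sets $I_{i,+}$ and $I_{i,-}$ of size $b$ for $i=1,\dots,p$. For $j\in I_{i,\pm}$, let

$$
f_j(x,\zeta)=\tfrac12\big(\zeta_j\pm x^{(i)}-x^{(0)}\big),
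$$

where $\zeta_j$ is a sign with mean $\theta_j$. The remaining constraints equal $-1$. In all cases $G_j$ is the gradient. Draw independent uniform signs $\sigma_1,\dots,\sigma_p$. Then draw the $\theta_j$ independently, from $Q$ on $I_{i,\sigma_i}$ and from $P$ on $I_{i,-\sigma_i}$.

Every resulting instance satisfies Assumptions 1 and 2 with $\hat x=(3/4,0,\dots,0)$ and margin $1/4$. The point with $y^{(0)}=t/2$ and $y^{(i)}=-\sigma_it/2$ is feasible. Hence

$$
\operatorname{Gap}(x)\ge x^{(0)}-t/2.\tag{12}
$$

*Step 3: The signs cannot be learned.* The output of a method is a function of its own randomness and of the $K$ observed pairs $(j,\zeta_j)$. The law of these pairs does not depend on the query points.

Fix $i$, and condition on the observed indices and on all $\sigma_{i'}$ with $i'\ne i$. The laws of the observations under $\sigma_i=1$ and $\sigma_i=-1$ are then products over $j$ that differ in at most $2b$ factors. Averaging over the conditioning and using (11), we bound the total variation distance between the two hypotheses by

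$$
2b\,\mathbb ED_N\le400e^{-9\Lambda}\le1/4 .
$$

Since $\bar x^{(i)}$ ranges over an interval of length $t$, it follows that $\mathbb E[\sigma_i\bar x^{(i)}]\ge-t/8$.

*Step 4: The error.* Suppose that both mean errors are at most $\eta$ on every instance. Let

$$
H_i\triangleq\big[t+\sigma_i\bar x^{(i)}-\bar x^{(0)}\big]_+\in[0,3t/2].
$$

By (12) and Step 3, $\mathbb EH_i\ge3t/8-\eta$. Let $\hat q_i$ be the fraction of $j\in I_{i,\sigma_i}$ with $\theta_j=t$. Then $\mathbb E|\hat q_i-q|\le1/(2\sqrt b)\le1/20$, and so

$$
\mathbb E[\hat q_iH_i]\ge\tfrac25\,\mathbb EH_i-\tfrac{3t}{40}\ge\tfrac{3t}{40}-\eta .
$$

Finally, $\operatorname{Inf}(\bar x)\ge\frac b{2J}\sum_i\hat q_iH_i\ge\frac1{8p}\sum_i\hat q_iH_i$. Thus $8\eta\ge3t/40-\eta$, which gives $\eta\ge t/120\ge R/(120\cdot43^2)$. ∎

For $K=J^{1-\alpha}$, Theorem 2 shows that the error stays bounded away from zero. We now identify the exact limit of the infeasibility. Define

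$$
\delta_m\triangleq\max_{0\le t\le1}\frac{2t}{1+\mathsf T_m(1+2t)}.
$$

Direct maximization gives $\delta_1=1/2$, $\delta_2=1/8$ and $\delta_3=(2\sqrt3-3)/9$. The substitution $t=\sinh^2(y/m)$ shows that $m^2\delta_m\to\max_{y\ge0}(y/\cosh y)^2\approx0.439$.

**Theorem 3 (Exact limiting infeasibility).** Fix an integer $m\ge1$ and $s\in(0,1]$. Consider the instances satisfying Assumptions 1 and 2.

(i) If a method has $\mathbb E\operatorname{Gap}(\bar x)\le\eta$ on every instance, then on some one-dimensional instance

$$
\mathbb E\operatorname{Inf}(\bar x)\ge\delta_m-\eta-\frac{K^{m+1}}{(m+1)!\,J^m}-\frac1{2\sqrt J}.
$$

(ii) There are a constant $C_m$ and a method such that, on every instance,

$$
\max\{\mathbb E\operatorname{Gap}(\bar x),\ \mathbb E\operatorname{Inf}(\bar x)-\delta_m\}\le C_m\big(J^{1-1/m}/K\big)^{1/5}.
$$

In particular, suppose that $K/J^{1-1/m}\to\infty$ and $K/J^{1-1/(m+1)}\to0$. Among methods whose worst-case mean gap tends to zero, the best limiting worst-case mean infeasibility is exactly $\delta_m$.

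*Proof.* (i) Apply Lemma 4 with $w=1$ and with $t$ attaining $\delta_m$, so that $qt=\delta_m$. Let $X=[-1,1]$, $F\equiv-1$ and

$$
f_j(x,\zeta)=\tfrac12(1+x)(1+\zeta_j)-1,
$$

where $\zeta_j$ is a sign with mean $\theta_j$ and $G_j$ is the derivative. The assumptions hold with $\hat x=-1$ and margin $1$. Draw the $\theta_j$ independently, either all from $P$ or all from $Q$. As in Step 3 above, the two laws of the observations are within total variation distance $D\triangleq JL^{m+1}/(m+1)!$.

Let $z=1-\bar x$ and $H=[t-z]_+\in[0,1]$. Under $P$, we have $\mathcal X=X$ and $\operatorname{Gap}(\bar x)=z$. Hence $\mathbb E_PH\ge t-\eta$, and $\mathbb E_QH\ge t-\eta-D$. Under $Q$, each constraint with $\theta_j=t$ has $f_j(\bar x)\ge t-z$. If $\hat q$ is the fraction of these constraints, then

$$
\mathbb E_Q\operatorname{Inf}(\bar x)\ge\mathbb E_Q[\hat qH]\ge q\,\mathbb E_QH-\frac1{2\sqrt J}\ge\delta_m-\eta-D-\frac1{2\sqrt J}.
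$$

(ii) Let $\omega(t)\triangleq\delta_mm^2W_m(t)=\sum_{r<m}\omega_rt^r$. By (2) and the definition of $\delta_m$,

$$
\omega(t)\ge0,\qquad t\,\omega(t)=\tfrac{\delta_m}2\big(1+\mathsf T_m(1+2t)\big)-\delta_m\ge[t]_+-\delta_m\qquad\text{on }[-1,1].\tag{13}
$$

We run $T$ rounds from any $x_1\in X$ and $z_1=0$. Set $\rho=T^{1/4}$, $\Gamma=2+\rho\,\omega(1)$ and $\gamma=1/(\Gamma\sqrt T)$. In round $k$, call the oracle at $x_k$ until some index has appeared $m$ times in that round. Let $Y^{(1)},\dots,Y^{(m)}$ be the values of this index, and let $G$ be its last subgradient sample. Let $F_k$ be the first operator sample of the round. With $\hat\omega=\sum_{r<m}\omega_rY^{(1)}\cdots Y^{(r)}$, update

$$
x_{k+1}=\Pi_X\big[x_k-\gamma(F_k+\rho z_k\hat\omega G)\big],\qquad z_{k+1}=\Pi_{[0,1]}\big[z_k+\gamma\rho\,\hat\omega Y^{(m)}\big].
$$

Return $\bar x=T^{-1}\sum_{k\le T}x_k$.

By symmetry, the repeated index is uniform. Its $m$ samples are independent given the index sequence. The conditional means of $\hat\omega Y^{(m)}$ and $\hat\omega G$ are therefore

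$$
\alpha_k\triangleq\frac1J\sum_j\omega(f_j(x_k))f_j(x_k)\qquad\text{and}\qquad\frac1J\sum_j\omega(f_j(x_k))\tilde\nabla f_j(x_k).
$$

For $y\in\mathcal X$, the inner product of the second mean with $x_k-y$ is at least $\alpha_k$. Since $|\hat\omega|\le\omega(1)$, both update directions have second moment at most $\Gamma^2$. We apply Lemma 1 to each update and add the results. With $\bar\alpha=T^{-1}\sum_k\alpha_k$, this gives

$$
\mathbb E\operatorname{Gap}(\bar x)+\rho z\,\mathbb E\bar\alpha\le8\Gamma/\sqrt T\qquad\text{for }z\in\{0,1\}.
$$

The choice $z=0$ bounds the mean gap by $\mathcal O_m(T^{-1/4})$. The choice $z=1$, together with $\operatorname{Gap}\ge-2$, bounds $\mathbb E\bar\alpha$ by $\mathcal O_m(T^{-1/4})$. By (13) and convexity, $\operatorname{Inf}(\bar x)\le\delta_m+\bar\alpha$.

It remains to count calls. By Klamkin and Newman [8], the expected length of a round is asymptotic to a constant depending on $m$ times $J^{1-1/m}$. It is therefore $\mathcal O_m(J^{1-1/m})$ for all $J$. Let $\kappa=K/J^{1-1/m}$. The claim is trivial for $\kappa<1$. Otherwise, take $T=\lceil\kappa^{4/5}\rceil$, and return $x_1$ if more than $K$ calls are requested. By Markov's inequality, this has probability $\mathcal O_m(\kappa^{-1/5})$, which proves (ii). ∎

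**Remark 3.** The noise in the constraint values is essential for these limits. With exact values, the method in part (ii) can use one call per round and $\hat\omega=\mathbf 1\{Y^{(1)}>0\}$. Then $\alpha_k=\operatorname{Inf}(x_k)$, and the same proof bounds both errors by $\mathcal O(K^{-1/4})$ uniformly in $J$.

## 6 Conclusion

We determined the minimax rate for bounded monotone stochastic VIs with a fixed Slater margin, when each call reveals one uniformly drawn noisy constraint. For $K\ge J\log J$, the rate $\sqrt{J/K}$ can be improved by a factor of order $\log^{3/2}(e+J^2/K)$ and no more. Below one pass, the best infeasibility falls in explicit steps at $K=J^{1-1/m}$. The constants in Theorems 1 and 2 are far from optimized, and the methods use the budget $K$. We have not addressed rules that choose the constraint index adaptively.

## 7 Appendix

### 7.1 Proof of Lemma 1

Nonexpansiveness of the projection gives, for all $z\in Z$,

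$$
\sum_{i<k}\langle g_i,z_i-z\rangle\le\frac2\gamma+\frac\gamma2\sum_{i<k}\|g_i\|^2 .
$$

The sum $\sum_{i<k}\langle\bar g_i-g_i,z_i\rangle$ has mean zero. Since $\|z\|\le1$, orthogonality of martingale differences gives

$$
\mathbb E\sup_{z\in Z}\sum_{i<k}\langle g_i-\bar g_i,z\rangle\le\Big(\sum_{i<k}\mathbb E\|g_i\|^2\Big)^{1/2}\le\frac1{2\gamma}+\frac\gamma2\sum_{i<k}\mathbb E\|g_i\|^2 .
$$

Adding the three terms proves the lemma. ∎

### 7.2 Proof of Lemma 2

Let $\pi(z)=\prod_{Y\in\mathcal Y}(1+zY/\ell)$, so that $\hat\psi(\mathcal Y)=\psi(\partial_z)\pi(z)|_{z=0}$. Since $1/J=\ell/T$, the Poisson generating function gives

$$
\mathbb E\pi(z)=e^{zu},\qquad\mathbb E[\pi(z)\pi(z')]=e^{(z+z')u}\sum_{r\ge0}\frac{(\nu zz')^r}{r!\,\ell^r}.
$$

Here $\nu\in[0,1]$ is $T^{-1}$ times the sum of the second moments of the given laws. We may differentiate under the expectations, because $|\pi(z)|\le(1+|z|/\ell)^{|\mathcal Y|}$ and $|\mathcal Y|$ is Poisson. Finally,

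$$
\psi(\partial_z)\big[z^re^{zu}\big]_{z=0}=\partial_u^r\,\psi(\partial_z)\big[e^{zu}\big]_{z=0}=\psi^{(r)}(u).
$$

Thus $\mathbb E\hat\psi=\psi(u)$ and $\mathbb E\hat\psi^2=\sum_r\nu^r\psi^{(r)}(u)^2/(r!\,\ell^r)\le V(u)$. ∎

### 7.3 Proof of Lemma 3

The degree of $\psi$ is $6(d-1)+1$. For $y\in[-2,2]$, the argument $y(w-y)/6$ lies in $[-1,w^2/24]$. If $y$ is at distance $\varrho>0$ from $[0,w]$, this argument is at most $-\varrho w/6$. Since $\epsilon=1/(d^2w)$, (2) gives

$$
\begin{aligned}
1&\le\epsilon\psi'(y)\le e^{2h}&&\text{on }[0,w],\\
0&\le\epsilon\psi'(y)\le\min\{1,6\epsilon/\varrho\}^3&&\text{elsewhere in }[-2,2].
\end{aligned}\tag{14}
$$

This proves (i). It also gives

$$
\Phi(0)=\int_0^1\varrho\,\psi'(-\varrho)\,d\varrho\le\frac1\epsilon\int_0^\infty\varrho\min\{1,6\epsilon/\varrho\}^3d\varrho=54\epsilon .
$$

For (ii), the case $u\le0$ is clear. For $0\le u\le w$, (14) gives $\epsilon\psi(u)\ge u$. For $u\ge w$, we use $W_d^3\ge W_d$ at nonnegative arguments and (2) to get

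$$
\epsilon\psi(u)\ge\int_0^w\Big(1+\frac{d^2-1}3\cdot\frac{y(w-y)}6\Big)dy=w\Big(1+\frac{(d^2-1)w^2}{108}\Big)\ge\frac{h^2w}{108}.
$$

For (iii), integrating (14) gives $|\psi|\le18+h^2e^{2h}\le e^{5h}$ on $[-2,2]$. Every complex number can be written as $z=2\cos(\alpha+\mathrm i\nu)$ with $\alpha$ real and $\nu\ge0$. The maximum principle, applied on the unit disc to the polynomial $y^{6d}\psi(y+1/y)$, yields Bernstein's bound

$$
|\psi(z)|\le e^{5h}e^{6d\nu}.
$$

The distance from $z$ to $[-1,1]$ is at least $\sinh\nu\ge\nu$. Indeed, if $|\sin\alpha|\ge1/2$, then $|\operatorname{Im}z|\ge\sinh\nu$. Otherwise, $|\operatorname{Re}z|-1\ge\sqrt3\cosh\nu-1\ge\sinh\nu$. For $r\ge1$, Cauchy's estimate on the circle of radius $r/(6d)$ about $u$ therefore gives

$$
|\psi^{(r)}(u)|\le r!\,(6d/r)^re^{5h+r}\le e^{5h}(6ed)^r.\qquad∎
$$

### 7.4 Proof of Lemma 4

(i) Let $y_i=\frac w2(\cos(i\pi/m)-1)$ for $i=0,\dots,m$. Lagrange interpolation gives

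$$
g(t)=\sum_{i=0}^mc_i\,g(y_i),\qquad c_i=\prod_{i'\ne i}\frac{t-y_{i'}}{y_i-y_{i'}},\tag{15}
$$

for every polynomial $g$ of degree at most $m$. The coefficient $c_i$ has sign $(-1)^i$. The choices $g=1$ and $g(y)=\mathsf T_m(1+2y/w)$ give $\sum_ic_i=1$ and $\sum_i|c_i|=\mathsf T_m(1+2t/w)$. Hence

$$
\sum_{i\text{ even}}c_i=1+\sum_{i\text{ odd}}|c_i|=1/q .
$$

Let $P$ put mass $qc_i$ at $y_i$ for even $i$. Let $Q$ put mass $q|c_i|$ at $y_i$ for odd $i$, and mass $q$ at $t$. By (15), their moments agree up to order $m$.

(ii) Given $\theta$, the density of $N$ signs $\zeta_1,\dots,\zeta_N$ with respect to the uniform law is

$$
\prod_{i=1}^N(1+\theta\zeta_i)=\sum_{I\subseteq\{1,\dots,N\}}\theta^{|I|}\prod_{i\in I}\zeta_i .
$$

The products on the right are orthonormal. The $r$th moments of $P$ and $Q$ agree for $r\le m$ and differ by at most $2w^r$ otherwise. By the Cauchy–Schwarz inequality,

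$$
D_N^2\le\sum_{r>m}\binom Nrw^{2r}.
$$

In particular, $D_N=0$ for $N\le m$, so also $D_N\le\binom N{m+1}$. Both claims follow from $\mathbb E\binom Nr=\binom KrJ^{-r}\le L^r/r!$ and Jensen's inequality. ∎
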